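\documentclass[11pt,letterpaper]{article}
\usepackage[textwidth=6.5in,textheight=9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\w}{\mathsf{w}}
\newcommand{\dd}{\,{\rm d}}

\title{An elementary proof of the recovery guarantees for\\
frequency-localized functions from pointwise samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Slepian functions are a natural basis in which to reconstruct a frequency-localized signal from samples. Neuman, Lerma Pineda, Bramburger and Brugiapaglia gave a recovery guarantee for least squares in this basis from uniform random samples, and derived from it a practical existence theorem for ReLU networks. We give short proofs of both results. The first needs only the prolate differential equation, calculus and Markov's inequality. The second needs in addition a Taylor expansion and the standard network for multiplying two numbers. The argument applies in every dimension and gives a sample complexity whose exponent does not depend on the bandwidth.
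\end{abstract}

\section{Introduction}

Signals in applications often have their energy in a known frequency band, but can be observed only at scattered points of a bounded region. The \emph{Slepian functions}, or \emph{prolate spheroidal wave functions} \cite{SP,ORX}, suit this situation because they are the bandlimited functions best concentrated on an interval. It is therefore natural to ask how many random samples are needed to fit a Slepian expansion stably.

Bass and Gr\"ochenig \cite{BG} studied random sampling of Slepian expansions in order to recover bandlimited functions that are essentially supported on a cube. Neuman, Lerma Pineda, Bramburger and Brugiapaglia \cite{NLBB} considered expansions over a hyperbolic cross, which may also contain poorly concentrated basis functions. Their main theorem is a uniform recovery guarantee for least squares in dimensions one, two and three. They deduce from it a \emph{practical existence theorem} in the sense of \cite{AD}: a class of neural networks (NNs) of controlled size, trained on the same samples, achieves nearly the same error.

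The proof in \cite{NLBB} follows the theory of polynomial least squares \cite{CDL,CCMNT,ABW}. Each Slepian function is first bounded in the uniform norm. Low indices are treated with Landau's theorem on the concentration eigenvalues \cite{Landau}. High indices are treated with two theorems from \cite{ORX}, which place the maximum at an endpoint, and with the endpoint estimate of Bonami and Karoui \cite{BK}. The two regimes are merged, and the Christoffel function is estimated by an induction on the dimension that compares slices of the hyperbolic cross. Stability then comes from a theorem based on the matrix Chernoff inequality \cite{Tropp}. The networks are obtained from decay estimates for the Legendre coefficients of Slepian functions and an emulation theorem for Legendre polynomials.

Our proof uses none of these ingredients. It starts from a Rellich-type identity for the derivative of a Slepian function. An equivalent identity appears in Stroschein's thesis \cite[Chapter~2]{Stroschein}, where it leads to supremum bounds that still involve the value of the function at the endpoint. We observe that this value can be absorbed into the other side of the estimate. The resulting explicit bound is strong enough for the classical entry-by-entry treatment of a random Gram matrix (see, e.g., \cite{Baraud}) to reach the sample complexity of \cite{NLBB}, with its exact constant. For the networks we emulate power series, following Yarotsky \cite{Yarotsky} and E and Wang \cite{EW}; see \cite{MYD} for a related construction for bandlimited functions. The final perturbation step is adapted from \cite{NLBB}.

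\subsection{Main contributions}

First, we give an elementary proof of Theorem~\ref{thm:LS}, which contains the least squares guarantee \cite[Theorem~3.1]{NLBB}.\footnote{We refer throughout to the version of \cite{NLBB} in which $\gamma(\w)=\lceil\log_2(24\w)\rceil$. Another version has $30$ in place of $24$; it asks for at least as many samples and is therefore covered as well.} The only estimate on Slepian functions that it needs is Lemma~\ref{lem:sup}, which treats all indices at once. The only property of the hyperbolic cross that it needs, beyond the definition, is that the cross of order $n$ has at least $n$ elements.

Second, we prove Theorem~\ref{thm:PET}, which contains the practical existence theorem \cite[Theorem~3.3]{NLBB}, including its bounds on depth and size.

\subsection{Paper outline}

Section~\ref{sec:setup} fixes the notation and records the classical facts we use. The two theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} comments on the limits of the method. Appendix~\ref{app:NN} states the one result on networks that we quote.

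\section{Setup}\label{sec:setup}

Let ${\bf u}$ be the uniform probability measure on $[-1,1]^d$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2_{\bf u}([-1,1]^d)$, $\|\cdot\|_\infty$ for the uniform norm on $[-1,1]^d$, and $\|\cdot\|_2$ for the Euclidean norm. Linear spans are taken over $\C$, and $\N_0=\N\cup\{0\}$. The bandwidth $\w\geq1$ is fixed and mostly omitted from the notation.

\subsection{Slepian functions}

\paragraph{One dimension.} The Slepian functions $\varphi_0,\varphi_1,\dots$ are the solutions of
\begin{equation}\label{eq:integral}
 \mu_j\varphi_j(x)=\frac1{2\pi}\int_{-\w}^{\w}\int_{-1}^1\varphi_j(t)\,e^{iv(x-t)}\dd t\dd v,
 \qquad 1>\mu_0>\mu_1>\dots>0,
\end{equation}
chosen real and normalized by $\|\varphi_j\|=1$. We take from \cite{SP} their classical description: they are entire, they form an orthonormal basis of $L^2_{\bf u}([-1,1])$, and
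\begin{equation}\label{eq:ode}
 \mathcal L_\w\varphi_j:=-\big((1-x^2)\varphi_j'\big)'+\w^2x^2\varphi_j=\chi_j\varphi_j,
 \qquad 0<\chi_0<\chi_1<\cdots.
\end{equation}
The min--max principle gives the familiar bound
\begin{equation}\label{eq:chi}
 \chi_j\leq j(j+1)+\w^2.
\end{equation}
Indeed, take a polynomial $p$ of degree at most $j$ with $\|p\|=1$ that is orthogonal to $\varphi_0,\dots,\varphi_{j-1}$. As $\mathcal L_\w$ is symmetric on smooth functions, Parseval's identity gives $\chi_j\leq\langle\mathcal L_\w p,p\rangle\leq\langle\mathcal L_0p,p\rangle+\w^2$. The last inner product is at most $j(j+1)$, because $\mathcal L_0$ multiplies the Legendre polynomial of degree $k$ by $k(k+1)$.

\paragraph{Several dimensions.} For $\nu\in\N_0^d$, set $\varphi_\nu(x):=\varphi_{\nu_1}(x_1)\cdots\varphi_{\nu_d}(x_d)$. These functions are orthonormal in $L^2_{\bf u}([-1,1]^d)$.

\subsection{Problem setting}

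\begin{definition}
For $d,n\in\N$, the hyperbolic cross of order $n$, its cardinality and its Slepian span are
\[
 \Lambda:=\Big\{\nu\in\N_0^d:\prod_{k=1}^d(\nu_k+1)\leq n\Big\},\qquad
 D:=\#\Lambda,\qquad
 \mathcal S_\Lambda:=\operatorname{span}\{\varphi_\nu:\nu\in\Lambda\}.
\]
\end{definition}

Since $(j,0,\dots,0)\in\Lambda$ for $0\leq j<n$, we have $n\leq D$.

Let $y_1,\dots,y_m$ be independent points with distribution ${\bf u}$. We observe $f(y_i)+\eta_i$, where $f\in\mathcal C([-1,1]^d)$ is unknown and the $\eta_i\in\C$ are arbitrary. Put
\[
 Tf:=\frac1{\sqrt m}\big(f(y_i)\big)_{i=1}^m,\qquad \vec e:=\frac1{\sqrt m}(\eta_i)_{i=1}^m.
\]
The least squares problem over a finite-dimensional space $V\subset\mathcal C([-1,1]^d)$ is to find
\begin{equation}\label{eq:LS}
 f^\natural\in\argmin_{g\in V}\|Tg-Tf-\vec e\,\|_2^2.
\end{equation}

\begin{definition}[\cite{PV}]
A ReLU NN $\Psi$ is a finite sequence of real affine maps with matching dimensions. Its realization ${\rm R}(\Psi)$ is their composition, with $\varrho(s)=\max\{s,0\}$ applied to each coordinate between consecutive maps. The depth $L(\Psi)$ is the number of maps, and the size $W(\Psi)$ is the number of nonzero weights and biases.
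\end{definition}

Since the data may be complex, we read a network with two real outputs as a complex-valued function.

\section{Main results}\label{sec:main}

As in \cite{NLBB}, let $\gamma(\w):=\lceil\log_2(24\w)\rceil$.

\subsection{Least squares approximation}

\begin{theorem}[Recovery guarantee for least squares]\label{thm:LS}
Let $\beta,\delta\in(0,1)$, $\w\geq1$ and $d,n\in\N$. Suppose that one of the following holds:
\begin{enumerate}
\item[\rm(a)] $d\leq3$, with $n\geq2$ if $d=3$, and
\[
 m\geq\big((1-\delta)\log(1-\delta)+\delta\big)^{-1}(2D)^{2\gamma(\w)}\log(D/\beta);
\]
\item[\rm(b)] $d$ and $n$ are arbitrary, and
\[
 m\geq8\delta^{-2}(8\w)^dn^2D^2\log(D/\beta).
\]
\end{enumerate}
Then the following holds with probability at least $1-\beta$. For all $f\in\mathcal C([-1,1]^d)$ and all $\vec e\in\C^m$, problem \eqref{eq:LS} with $V=\mathcal S_\Lambda$ has exactly one solution, and
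\begin{equation}\label{eq:LSerror}
 \|f-f^\natural\|\leq\Big(1+\frac1{\sqrt{1-\delta}}\Big)\inf_{g\in\mathcal S_\Lambda}\|f-g\|_\infty+\frac{\|\vec e\,\|_2}{\sqrt{1-\delta}}.
\end{equation}
\end{theorem}

Case (a) is \cite[Theorem~3.1]{NLBB}, with the requirement $n\geq26$ in dimension three relaxed to $n\geq2$. We shall see in Section~\ref{sec:proofLS} that (a) implies (b).

\subsection{Practical existence theorem}

For $\varepsilon\in(0,1)$, we measure the networks by the same parameter as \cite{NLBB}, namely
\begin{equation}\label{eq:Nstar}
 N_\star:=\Big\lceil\max\Big\{2\lfloor e\w\rfloor+1,\ \frac{\log(3/(\varepsilon\mu_{n-1}))}{\log(3/2)}\Big\}\Big\rceil.
\end{equation}

\begin{theorem}[Practical existence theorem]\label{thm:PET}
Under the hypotheses of Theorem~\ref{thm:LS}, let
\begin{equation}\label{eq:eps}
 0<\varepsilon\leq\frac{\sqrt{1-\delta}}{4\sqrt D}.
\end{equation}
There is a class $\mathcal N$ of ReLU NNs, depending only on $\Lambda$, $\w$ and $\varepsilon$, for which the following holds with probability at least $1-\beta$. For all $f\in\mathcal C([-1,1]^d)$ and all $\vec e\in\C^m$, exactly one network $\Psi^\natural$ minimizes $\|T{\rm R}(\Psi)-Tf-\vec e\,\|_2^2$ over $\Psi\in\mathcal N$, and
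\begin{equation}\label{eq:PETerror}
 \|f-{\rm R}(\Psi^\natural)\|\leq\Big(1+\frac2{\sqrt{1-\delta}}\Big)\inf_{g\in\mathcal S_\Lambda}\Big(\|f-g\|_\infty+\sqrt D\,\varepsilon\|g\|\Big)+\frac{2\|\vec e\,\|_2}{\sqrt{1-\delta}}.
\end{equation}
With a constant $C_d$ depending only on $d$, every $\Psi\in\mathcal N$ satisfies
\begin{equation}\label{eq:size}
 L(\Psi)\leq C_dN_\star\log_2N_\star,\qquad
 W(\Psi)\leq C_d\big(N_\star^2\log_2N_\star+DN_\star\big).
\end{equation}
\end{theorem}

\begin{remark}[Comparison with the original statement]
Theorem~3.3 of \cite{NLBB} concerns case (a) and involves two explicit quantities $B=B(d,n)\geq2$ and $M=M(d,n)\geq1$. It assumes $\varepsilon\leq\sqrt{1-\delta}/(2\sqrt D\,B)$, which implies \eqref{eq:eps}. It asserts \eqref{eq:PETerror} with $B\varepsilon$ in place of $\varepsilon$, together with
\begin{align*}
 L(\Psi^\natural)&\leq C\big((1+\log_2N_\star)(N_\star+\log_2(N_\star/\varepsilon))+1+\log_2(M/\varepsilon)\big),\\
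 W(\Psi^\natural)&\leq CD\big((N_\star^2+N_\star)(N_\star+\log_2(N_\star/\varepsilon))+1+\log_2(M/\varepsilon)\big)
\end{align*}
for a universal $C$. As $d\leq3$ there, all three assertions follow from Theorem~\ref{thm:PET}.
\end{remark}

\section{Proofs}\label{sec:proofs}

Sections~\ref{sec:prelimLS} and~\ref{sec:proofLS} prove the least squares guarantee. Sections~\ref{sec:prelimPET} and~\ref{sec:proofPET} transfer it to networks.

\subsection{Preliminary results for Theorem~\ref{thm:LS}}\label{sec:prelimLS}

We begin with the uniform bound on a single Slepian function.

\begin{lemma}\label{lem:sup}
For all $j\in\N_0$, we have $\|\varphi_j\|_\infty^2\leq8\w(j+1)^2$.
\end{lemma}

\begin{proof}
Write $\varphi=\varphi_j$, $\lambda=j(j+1)$ and $t=\|\varphi'\|$. The function $\varphi^2$ has mean $1$, so it equals $1$ somewhere in $[-1,1]$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sobolev}
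 \|\varphi\|_\infty^2\leq1+\int_{-1}^1|2\varphi\varphi'|\dd x\leq1+4t.
\end{equation}
With $q(x)=\chi_j-\w^2x^2$, equation \eqref{eq:ode} reads $(1-x^2)\varphi''=2x\varphi'-q\varphi$. Hence
\begin{align*}
 \big[(1-x^2)\varphi\varphi'\big]'&=(1-x^2)(\varphi')^2-q\varphi^2,\\
 \big[x(1-x^2)(\varphi')^2\big]'&=(1+x^2)(\varphi')^2-2xq\varphi\varphi',\\
 \big[xq\varphi^2\big]'&=(q-2\w^2x^2)\varphi^2+2xq\varphi\varphi'.
\end{align*}
The right-hand sides add up to $2(\varphi')^2-2\w^2x^2\varphi^2$. Integrating the sum over $[-1,1]$ gives
\begin{equation}\label{eq:rellich}
 t^2=\w^2\|x\varphi\|^2+\frac{\chi_j-\w^2}{4}\big(\varphi(1)^2+\varphi(-1)^2\big).
\end{equation}
By \eqref{eq:chi} and \eqref{eq:sobolev}, it follows that $t^2\leq\w^2+\frac\lambda2(1+4t)$, whatever the sign of $\chi_j-\w^2$. Thus
\[
 (t-\lambda)^2\leq\w^2+\lambda/2+\lambda^2\leq(\w+\lambda)^2,
\]
and $t\leq\w+2\lambda$. Now \eqref{eq:sobolev} yields $\|\varphi\|_\infty^2\leq1+4\w+8j(j+1)\leq8\w(j+1)^2$.
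\end{proof}

The next two lemmas are standard (cf.\ \cite{Baraud} and \cite[Chapter~5]{ABW}) and do not involve Slepian functions. We prove them with the constants we need.

\begin{lemma}\label{lem:gram}
Let $\phi_1,\dots,\phi_D$ be real continuous functions, orthonormal in $L^2_{\bf u}([-1,1]^d)$, with $\|\phi_k\|_\infty^2\leq K$ for all $k$. Let $\beta,\delta\in(0,1)$ and $m\geq8\delta^{-2}KD^2\log(D/\beta)$. Then, with probability at least $1-\beta$, every $g$ in their span satisfies $\|Tg\|_2^2\geq(1-\delta)\|g\|^2$.
\end{lemma}

\begin{proof}
Put $a=\delta/D$ and $s=a/(2K)$. Under ${\bf u}$, each of the variables $X=\pm\phi_k\phi_l$ satisfies $|X|\leq K$ and $\mathbb EX^2\leq K\,\mathbb E\phi_l^2=K$. Since $e^v\leq1+v+v^2$ for $|v|\leq1$, we have $\mathbb Ee^{sX}\leq\exp(s\,\mathbb EX+s^2K)$. Independence and Markov's inequality give
\[
 \mathbb P\Big(\frac1m\sum_{i=1}^mX(y_i)\geq\mathbb EX+a\Big)\leq e^{m(s^2K-sa)}=e^{-ma^2/(4K)}\leq\frac{\beta^2}{D^2}.
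\]
Apply this with both signs when $k<l$, and with the minus sign when $k=l$. These are $D^2$ events, so with probability at least $1-\beta$ none occurs. The numbers $E_{kl}:=\frac1m\sum_i\phi_k(y_i)\phi_l(y_i)-\langle\phi_k,\phi_l\rangle$ then satisfy $E_{kk}\geq-a$, and $|E_{kl}|\leq a$ for $k\neq l$. For $g=\sum_kz_k\phi_k$, we conclude that
\[
 \|Tg\|_2^2-\|g\|^2=\sum_{k,l}E_{kl}z_k\overline{z_l}\geq-a\Big(\sum_k|z_k|\Big)^2\geq-aD\|z\|_2^2=-\delta\|g\|^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:proj}
Let $V\subset\mathcal C([-1,1]^d)$ be a finite-dimensional space, and suppose that $\|Tg\|_2\geq\alpha\|g\|$ for some $\alpha>0$ and all $g\in V$. Then, for all $f$ and $\vec e$, problem \eqref{eq:LS} has exactly one solution, and
\[
 \|f-f^\natural\|\leq(1+\alpha^{-1})\inf_{g\in V}\|f-g\|_\infty+\alpha^{-1}\|\vec e\,\|_2.
\]
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection of $\C^m$ onto $TV$. The minimizers are characterized by $Tf^\natural=P(Tf+\vec e\,)$, and $T$ is injective on $V$, so there is exactly one. For $g\in V$,
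\[
 \alpha\|f^\natural-g\|\leq\|T(f^\natural-g)\|_2=\|P(T(f-g)+\vec e\,)\|_2\leq\|f-g\|_\infty+\|\vec e\,\|_2.
\]
The claim follows from $\|f-f^\natural\|\leq\|f-g\|_\infty+\|f^\natural-g\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:LS}}\label{sec:proofLS}

Assume (b). By Lemma~\ref{lem:sup} and the definition of $\Lambda$, every $\nu\in\Lambda$ satisfies
\[
 \|\varphi_\nu\|_\infty^2\leq(8\w)^d\prod_{k=1}^d(\nu_k+1)^2\leq(8\w)^dn^2.
\]
Lemma~\ref{lem:gram} with $K=(8\w)^dn^2$ shows that, with probability at least $1-\beta$,
\begin{equation}\label{eq:stable}
 \|Tg\|_2\geq\sqrt{1-\delta}\,\|g\|\qquad\text{for all }g\in\mathcal S_\Lambda.
\end{equation}
On this event, Lemma~\ref{lem:proj} gives uniqueness and \eqref{eq:LSerror} for all $f$ and $\vec e$.

It remains to check that (a) implies (b). Write $\gamma=\gamma(\w)$, so that $2^\gamma\geq24\w$ and $\gamma\geq5$. Then
\[
 8(8\w)^2\leq(24\w)^2\leq2^{2\gamma},\qquad n^2D^2\leq D^4\leq D^\gamma,\qquad(8\w)^{d-2}\leq D^\gamma.
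\]
The last inequality is trivial for $d\leq2$, and holds for $d=3$ because then $D\geq n\geq2$. Multiplying the three gives $8(8\w)^dn^2D^2\leq(2D)^{2\gamma}$. Finally, $0<(1-\delta)\log(1-\delta)+\delta\leq\delta^2$, where the upper bound follows from $\log(1-\delta)\leq-\delta$. \qed

\subsection{A preliminary result for Theorem~\ref{thm:PET}}\label{sec:prelimPET}

One network suffices to emulate all the basis functions at once.

\begin{proposition}\label{prop:net}
For every $\varepsilon\in(0,1)$, there is a ReLU NN obeying \eqref{eq:size} whose real outputs $(\psi_\nu)_{\nu\in\Lambda}$ satisfy $\|\varphi_\nu-\psi_\nu\|_\infty\leq\varepsilon$.
\end{proposition}

\begin{proof}
Expand $e^{ivx}$ in \eqref{eq:integral} and use $\int_{-1}^1|\varphi_j|\dd t\leq2$. This shows that the $k$th Taylor coefficient of $\varphi_j$ at $0$ has modulus at most $\w^{k+1}/(\mu_jk!)\leq\w e^{2\w}2^{-k}/\mu_j$. With $A:=2\w e^{2\w}/\mu_{n-1}$, we may therefore write
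\[
 \frac{\varphi_j(x)}A=\sum_{k\geq0}c_{jk}x^k,\qquad c_{jk}\in\R,\quad|c_{jk}|\leq2^{-k-1},\quad0\leq j<n.
\]
Let $r:=\lceil\log_2(3dA^d/\varepsilon)\rceil$. By \eqref{eq:Nstar}, each of $\w$, $\log(1/\varepsilon)$ and $\log(1/\mu_{n-1})$ is at most $N_\star$. Hence $r=O(N_\star)$, where implied constants depend only on $d$.

Let $*:[-1,1]^2\to[-1,1]$ be the approximate product of Proposition~\ref{prop:mult}, with accuracy $2^{-r}$. It satisfies
\begin{equation}\label{eq:errorsadd}
 |\tilde a*\tilde b-ab|\leq2^{-r}+|\tilde a-a|+|\tilde b-b|\qquad\text{for }a,b,\tilde a,\tilde b\in[-1,1].
\end{equation}
On $[-1,1]$, define
\[
 p_0:=1,\qquad p_1:=x,\qquad p_k:=p_{\lfloor k/2\rfloor}*p_{\lceil k/2\rceil}\quad(2\leq k<r),\qquad h_j:=\sum_{k<r}c_{jk}p_k.
\]
By \eqref{eq:errorsadd} and induction, $|p_k-x^k|\leq(k-1)2^{-r}$ for $1\leq k<r$. Both $h_j$ and $\varphi_j/A$ take values in $[-1,1]$, and
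\[
 \|h_j-\varphi_j/A\|_\infty\leq2^{-r}\sum_{k\geq1}k2^{-k-1}+\sum_{k\geq r}2^{-k-1}=2\cdot2^{-r}.
\]
Set $\psi_\nu(x):=A^d\big(h_{\nu_1}(x_1)*\dots*h_{\nu_d}(x_d)\big)$, multiplying from left to right. Then \eqref{eq:errorsadd} gives $\|\varphi_\nu-\psi_\nu\|_\infty\leq3dA^d2^{-r}\leq\varepsilon$.

We count layers and weights as in Remark~\ref{rem:wiring}. Each product has depth and size $O(r)$. The values $p_k(x_i)$ take $O(r)$ products in at most $\lceil\log_2r\rceil$ parallel rounds, while $O(r)$ values are carried along. This costs depth $O(r\log r)$ and size $O(r^2\log r)$. The $dn$ values $h_j(x_i)$ take one layer with $O(nr)$ weights. The outputs take $d-1$ rounds of $D$ products each, while the $h_j(x_i)$ are carried along. As $n\leq D$, the last two stages cost depth $O(r)$ and size $O(Dr)$. This proves \eqref{eq:size}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:PET}}\label{sec:proofPET}

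For $z\in\C^\Lambda$, put $g_z=\sum_\nu z_\nu\varphi_\nu$ and $\tilde g_z=\sum_\nu z_\nu\psi_\nu$. Let $\Psi_z$ be the network of Proposition~\ref{prop:net} followed by one more layer, which forms the real and imaginary parts of $\sum_\nu z_\nu(\varrho(\psi_\nu)-\varrho(-\psi_\nu))=\tilde g_z$. This layer has at most $4D$ weights, so the class $\mathcal N:=\{\Psi_z:z\in\C^\Lambda\}$ obeys \eqref{eq:size} after $C_d$ is enlarged.

Write $\alpha=\sqrt{1-\delta}$ and note that $\|g_z\|=\|z\|_2$. By the Cauchy--Schwarz inequality and \eqref{eq:eps},
\begin{equation}\label{eq:perturb}
 \|g_z-\tilde g_z\|_\infty\leq\sqrt D\,\varepsilon\|g_z\|\leq\frac\alpha4\|z\|_2.
\end{equation}
In particular, $\|\tilde g_z\|\leq\frac54\|z\|_2$. On the event \eqref{eq:stable}, we thus have
\[
 \|T\tilde g_z\|_2\geq\|Tg_z\|_2-\|g_z-\tilde g_z\|_\infty\geq\frac{3\alpha}4\|z\|_2\geq\frac\alpha2\|\tilde g_z\|.
\]
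So $z\mapsto\tilde g_z$ is injective, and Lemma~\ref{lem:proj} applies to $V=\{\tilde g_z:z\in\C^\Lambda\}$ with constant $\alpha/2$. The minimizing network therefore exists and is unique. The error bound of that lemma gives \eqref{eq:PETerror}, because $\|f-\tilde g_z\|_\infty\leq\|f-g_z\|_\infty+\sqrt D\,\varepsilon\|g_z\|$ by \eqref{eq:perturb}. \qed

\section{Conclusion}\label{sec:conclusion}

The least squares guarantee of \cite{NLBB} comes down to the identity \eqref{eq:rellich}. It bounds $\|\varphi_j\|_\infty^2$ by a multiple of $\w$ times a fixed power of $j+1$, and products of such powers are exactly what a hyperbolic cross controls.

Two limitations remain. First, we have not optimized the power of $D$ in condition (b). Using the matrix Chernoff inequality \cite{Tropp} in place of Lemma~\ref{lem:gram} would save one factor of $D$, at the cost of a less elementary proof. Second, the factor $(8\w)^d$ is exponential in the dimension. Some such growth is inherent in arguments based on uniform bounds, since $\|\varphi_{(0,\dots,0)}\|_\infty=\|\varphi_0\|_\infty^d$ and $\|\varphi_0\|_\infty>1$. As suggested in \cite{NLBB}, other sampling measures are the natural way to avoid it.

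\appendix

\section{Basic facts on ReLU networks}\label{app:NN}

\begin{proposition}[{\cite[Proposition~3]{Yarotsky}; see also \cite[Proposition~2.5]{OSZ}}]\label{prop:mult}
There is a universal constant $C$ with the following property. For every $r\in\N$, some ReLU NN of depth and size at most $Cr$ realizes a map $(a,b)\mapsto a*b$ such that $|a*b-ab|\leq2^{-r}$ and $|a*b|\leq1$ for all $a,b\in[-1,1]$.
\end{proposition}

The cited results give the first inequality. To obtain the second, follow the network by the projection $s\mapsto\varrho(s+1)-\varrho(s-1)-1$ onto $[-1,1]$, which does not increase the error.

\begin{remark}[Combining networks, cf.\ \cite{PV}]\label{rem:wiring}
Networks of equal depth can be run side by side, and their sizes add. To pass an output $s$ to other networks, store it as the pair $(\varrho(s),\varrho(-s))$ and read it as $\varrho(s)-\varrho(-s)$. This at most doubles the weights that produce or read $s$. Carrying the pair through a further layer costs two weights.
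\end{remark}

\end{document}
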